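# RarePredict: How Many Predictions Does Scheduling Need?

Claude

*Autonomous unpublished manuscript*

## Abstract

Predicted job sizes let an online scheduler keep the total response time within a constant factor of optimal, but the known guarantees require a prediction for every job. With no predictions, the best competitive ratio for $n$ jobs is $\Theta(\log n)$. We determine the trade-off between these extremes.

Our policy, *RarePredict*, treats a random time limit as a free test of whether a job is long, and buys a prediction only on the rare draws for which that test is unreliable. It predicts each job with probability $\varepsilon$ and is $O(\mu+\log(1/\varepsilon))$-competitive when predictions are accurate to within a known factor $\mu$. It needs no extra speed and no stochastic assumptions. We prove matching lower bounds in two cost models. With a budget of $B$ predictions, the optimal randomized ratio is $\Theta(\min\{\mu+\log(n/B),\log n\})$. With a price $c$ per prediction, it is $\Theta(\min\{\mu+\log(c+2),\log n\})$. For constant $\mu$ and $\varepsilon\ge 1/n$, the same policy is $O(\log n)$-competitive under arbitrary prediction errors.

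## 1 Introduction

Learning-augmented algorithms use the output of a learned model to get around worst-case lower bounds, and scheduling has been a central example since the area began [16].

Consider jobs that arrive over time at a single server, with the goal of minimizing total response time (flow time). If job sizes are unknown, the best randomized competitive ratio is $\Theta(\log n)$ [3, 15]. If every job comes with a size prediction accurate to within a factor $\mu$, it is $\Theta(\mu)$ [2, 10]. The second guarantee costs one call to the model per job. To our knowledge, no bound better than $O(\log n)$ was known even for a scheduler that can afford to predict half of its jobs. This leaves two questions.

> *How many predictions does a constant competitive ratio require? How quickly does the ratio deteriorate as predictions become scarcer or more expensive?*

These questions are motivated by the work of Shahout and Mitzenmacher [17] on costly predictions in the M/G/1 queue. Their SkipPredict policy gives all jobs a cheap short-or-long prediction and reserves the expensive size prediction for some of them. Their DelayPredict policy replaces the cheap prediction with a time limit: a job that outlasts the limit counts as long. Multilevel feedback, on which our policy is built, uses similar limits.

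An adversary can defeat a fixed limit by releasing jobs that barely exceed it. All of them are classified as long, and all then wait with almost no work left. Subtracting an exponential random variable from the limit helps [12], because by memorylessness a job that outlasts the limit probably does so by a good margin. However, the exponential must be truncated somewhere, and the adversary can aim at the truncation point. Earlier algorithms make truncation polynomially unlikely in $n$, which shrinks the margin by a factor of $\log n$.

We instead truncate at probability $\varepsilon$ and *buy a prediction exactly when truncation occurs*. The prediction is used only to move that job's limits away from its size. The resulting policy, RarePredict, is $O(\mu+\log(1/\varepsilon))$-competitive. Thus predicting any fixed fraction of the jobs is as good, up to a constant factor, as predicting all of them. Halving the fraction adds only a constant to the bound.

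### 1.1 Contributions and Roadmap

- Section 3 defines RarePredict and two cost models, one with a budget and one with a price.
- Section 4 proves the $O(\mu+\log(1/\varepsilon))$ bound. It holds for the expected number of unfinished jobs at individual times, and it gives upper bounds in both models.
- Section 5 shows that these bounds are optimal, even among policies that choose adaptively which jobs to predict. It also shows that randomization is necessary.
- Section 6 gives guarantees for the same policy when predictions are wrong.
- Section 7 discusses variants.

## 2 Related Work

Motwani, Phillips, and Torng [15] proved lower bounds of $\Omega(n^{1/3})$ for deterministic and $\Omega(\log n)$ for randomized policies that do not know job sizes. Our lower bounds adapt their constructions. Kalyanasundaram and Pruhs [12] introduced randomized multilevel feedback (RMLF), whose exponentially perturbed limits we borrow. Becchetti and Leonardi [3] proved that it is $O(\log n)$-competitive.

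Azar, Leonardi, and Touitou [1, 2] studied response time with a prediction for every job and showed that a ratio of $\Omega(\mu)$ is unavoidable. Gupta, Kumar, Panigrahi, and Wang [10] achieved $O(\mu)$. Gupta, Kaplan, Lindermayr, Schlöter, and Yingchareonthawornchai [8, 9] allow the information to arrive late. Their Balanced MLF [9] is the closest algorithm to ours. It is $O(\mu/\delta)$-competitive if every job is estimated while a $\delta$ fraction of it remains. Our rule for occasionally refusing a preemption is a variant of a device from [4] that also appears in [2, 9, 10]. Those analyses rely on size information about every job. In our setting most jobs are never estimated, and a waiting job can be arbitrarily close to completion.

Limited or costly predictions have been studied for caching [11] and ski rental [7]. Benomar and Perchet introduced scheduling with a budget of size queries [5], and with predictions for a random subset of jobs [6]. In their setting all jobs are present at time zero, so the ratio is at most 2 even without predictions. For stochastic queues, predicting a random subset of jobs is suggested as future work in [17] and listed as an open question in [14]. Neither paper considers the worst-case problem treated here.

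## 3 Model

A single server processes $n\ge2$ jobs with preemption. Job $j$ has a release time $r_j\ge0$, a size $p_j\ge1$, and a prediction $\hat p_j>0$. Jobs are numbered in order of release. An adversary fixes all these values knowing the policy but not its random choices.

A job is *alive* from its release until its completion, and its *age* is the service it has received. A policy observes releases and completions. It sees $\hat p_j$ only by buying it, which it may do at any time from $r_j$ on.

The total response time $F$ is the integral over time of the number of alive jobs. We write $\mathrm{OPT}$ for its minimum when all sizes are known.

Given a known $\mu\ge1$, a prediction is *accurate* if $p_j\le\hat p_j\le\mu p_j$. Predictions in $[p_j/\mu_1,\mu_2p_j]$ take this form, with $\mu=\mu_1\mu_2$, after multiplication by $\mu_1$. All predictions are assumed accurate except in Section 6.

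### 3.1 Scheduling Algorithm: RarePredict

Fix $\varepsilon\in(0,1/2]$, and let $\lambda=\ln(1/\varepsilon)$ and $\lambda_j=2\ln(j+1)$. On release, job $j$ draws an independent exponential variable $U_j$ with mean 1. This determines its *checkpoints* $T_{j,k}$ for $k\ge0$.

- **Skip.** If $U_j\le\lambda$, no prediction is bought, and
$$T_{j,k}=2^k\Big(1-\frac{U_j}{2\lambda}\Big).$$
- **Predict.** If $U_j>\lambda$, which has probability $\varepsilon$, we buy $\hat p_j$. With $V_j=\min\{1,(U_j-\lambda)/\lambda_j\}$, we set
$$T_{j,k}=2^k\Big(1-\frac{V_j}{2}\Big)\cdot\begin{cases}1/(8\mu)&\text{if }2^k<4\hat p_j,\\ 1/2&\text{otherwise.}\end{cases}$$

The variable $V_j$ is needed only for Section 6. Let $T_{j,-1}=0$. An alive job has *level* $k$ if its age lies in $[T_{j,k-1},T_{j,k})$.

Each alive job is either *waiting* or on a *stack*. New jobs are waiting, and the server works on the top job of the stack. That job is popped when it completes or reaches its next checkpoint. If unfinished, it then waits at its new level.

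Releases and pops are *events*. After all events at an instant, let $j$ be the waiting job, if there is one, with the lexicographically smallest rank $\langle\text{level},\text{index}\rangle$. We push $j$ if the stack is empty or if $j$ has a lower level than the top job, with one exception.

> **Hold.** The push is refused if the stack has odd height and $j$ is the only waiting job whose level is at most that of the second job from the top. If the height is 1, that level is taken to be $\infty$.

When the push is refused, we say that $j$ is *held*. The policy does not need to know $n$.

### 3.2 Single-Queue, Prediction Budget

**Definition 1.** In the *budget model*, the policy knows $n$ and may buy at most $B$ predictions, where $1\le B\le n$. Its competitive ratio is the supremum of $\mathbb E[F]/\mathrm{OPT}$ over inputs with $n$ jobs.

### 3.3 Single-Queue, External Cost

**Definition 2.** In the *external cost model*, the policy knows $n$ and pays $c\ge0$ for each prediction. If it buys $P$ predictions, its competitive ratio is the supremum of $\mathbb E[F+cP]/\mathrm{OPT}$ over inputs with $n$ jobs.

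This is a worst-case version of the model of the same name in [17]. The benchmark pays nothing for knowing the sizes.

## 4 Bounds via Checkpoint Analysis

### 4.1 Spread Checkpoints

We first isolate what the analysis needs from the checkpoints. For $\Lambda\ge32$, define
$$\theta_k=2^k/\Lambda,\qquad x_{j,k}=p_j-T_{j,k-1}.$$
Job $j$ reaches level $k$ if and only if $x_{j,k}>0$. While it waits at that level, its remaining size is $x_{j,k}$.

**Definition 3.** Suppose each job's checkpoints, and a *failure event* $\mathcal E_j$, are determined by a random variable of its own, independent across jobs. The checkpoints are *$\Lambda$-spread* if the following hold for every job $j$.

- **(S1)** For $k\ge0$, we have $\theta_{k+1}\le T_{j,k}\le2^k$ and $T_{j,k+1}\ge2T_{j,k}$.
- **(S2)** For $k\ge1$ and $z\in[0,1]$,
$$\Pr[\,0<x_{j,k}\le z\theta_k\text{ and not }\mathcal E_j\,]\le\frac z4\Pr[x_{j,k}>0].$$

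We write $\eta=\sum_j\Pr[\mathcal E_j]$.

**Lemma 1.** *The checkpoints of RarePredict are $\Lambda$-spread with $\Lambda=\max\{32\mu,16\lambda\}$ and $\eta=0$.*

*Proof.* The ratio $T_{j,k}/2^k$ lies in $[1/(16\mu),1]$ and is nondecreasing in $k$. This gives (S1).

For (S2), fix $j$ and $k\ge1$. The checkpoint $T_{j,k-1}$ is a nonincreasing function of $U_j$. So, up to a null set, $x_{j,k}>0$ is the event $U_j>u_0$ for some $u_0\in[0,\infty]$. We may assume $u_0<\infty$.

On $[0,\lambda]$ the checkpoint falls at rate $2^{k-2}/\lambda$. If $u_0<U_j\le\lambda$, then $x_{j,k}\ge2^{k-2}(U_j-u_0)/\lambda$. In this range, $x_{j,k}\le z\theta_k$ forces $U_j-u_0\le4\lambda z/\Lambda\le z/4$. By memorylessness, this has probability at most $z/4$ given $U_j>u_0$.

Now suppose $U_j>\lambda$. If $2^{k-1}\ge4\hat p_j$, then $T_{j,k-1}\ge\hat p_j\ge p_j$, so $x_{j,k}\le0$. Otherwise $p_j\ge\hat p_j/\mu>2^{k-1}/(4\mu)$, while $T_{j,k-1}\le2^{k-1}/(8\mu)$, so $x_{j,k}>\theta_k$. Neither case contributes to the left side of (S2). ∎

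**Theorem 1.** *Run the stack rule of Section 3.1 with $\Lambda$-spread checkpoints. Let $t$ be any time other than a release time, and suppose a fixed optimal schedule has $m$ alive jobs at $t$. Then the expected number of alive jobs at $t$ in our schedule is at most $(106\Lambda+10\eta)\,m$.*

Sections 4.2–4.5 prove this theorem. A volume argument bounds the number of waiting jobs that have substantial work left. For the other waiting jobs we would like to apply (S2). The difficulty is that the set of jobs waiting at time $t$ depends on those jobs' own checkpoints. Section 4.4 deals with this dependence.

### 4.2 Structure of the Schedule

The server idles only when no job is alive. Levels on the stack strictly decrease from bottom to top. There are finitely many events, so the state "just before" a given time is well defined.

**Lemma 2.** *The following hold at all times.*

1. *If an alive job has a lower level than the job in service, then it is the only such job, and it is held.*
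2. *If $i<j$ and job $i$ is alive at level at most $k$, then job $j$ has age at most $T_{j,k-1}$.*
3. *If $w$ jobs are waiting, then at most $5w+1$ jobs are alive.*

*Proof.* (1) Such a job is waiting. The waiting job of smallest rank was not pushed, so the hold condition applies, and it gives uniqueness.

(2) Otherwise $j$ was once pushed at a level of at least $k$, when $i$ was alive at level at most $k$. If $i$ was waiting, it had a smaller rank than $j$. If $i$ was on the stack, then $j$ did not have a lower level than the top job. Both contradict the rule.

(3) Let $\ell_1>\dots>\ell_s$ be the levels on the stack, and let $\ell_0=\infty$. When the job now in position $2i$ was pushed, it was not held. So another job was waiting with level in $[\ell_{2i},\ell_{2i-2}]$, and that job cannot have been pushed since. Each level lies in at most two of these intervals. Hence $\lfloor s/2\rfloor\le2w$, and $s\le4w+1$. ∎

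**Lemma 3.** *Suppose a job is held just before time $u$. Then there is a time $\sigma(u)<u$ with the following properties.*

1. *The server is busy throughout $(\sigma(u),u)$.*
2. *Every job released before $\sigma(u)$ and alive after $\sigma(u)$ has a level higher than every level served in $(\sigma(u),u)$.*
3. *The jobs released in $[\sigma(u),u)$ that are alive just before $u$ are exactly the job in service and the held job.*

*Proof.* If the stack has height 1, only two jobs are alive, and we let $\sigma(u)$ be the start of the current busy period.

Otherwise, let $\ell$ be the level of the second job from the top, and let $\sigma(u)$ be the end of its most recent period of service. Its position is even, so no job was held during that period. By Lemma 2(1), all jobs alive just before $\sigma(u)$ had level at least $\ell$. Since then the server has been busy at levels below $\ell$. This proves (1) and (2).

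The job in service and the held job have levels below $\ell$, so they were released in $[\sigma(u),u)$. Any other alive job released in that interval would be waiting at a level of at most $\ell$, which the hold condition excludes. ∎

### 4.3 Remaining Work

Fix $t$ and ignore jobs released after $t$. Let $O$ be the set of $m$ jobs alive at $t$ in the optimal schedule, and let $N$ be the set of all other jobs. If $m=0$, our work-conserving schedule is also empty, so assume $m\ge1$.

For $u\le t$, define the *slack*
$$\varphi(u)=t-u-\sum_{j\in N:\ r_j\ge u}p_j .$$
It is nonnegative because the optimal schedule finishes $N$ by time $t$. Let $R(u)$ be the work remaining at $t$, in our schedule, on jobs of $N$ released at or after $u$. Then
$$R(u)=\big(\text{time in }[u,t]\text{ not spent on these jobs}\big)-\varphi(u).\tag{1}$$
If a job is held just before $u$, define the *debt* $D(u)$ as its remaining size at $u$ minus $\varphi(u)$.

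For each level $k$, let $g_k\in[0,t]$ be the earliest time such that the server works at levels at most $k$ throughout $(g_k,t)$. Just before $g_k$, the server is idle or works above level $k$. So at most one job of level at most $k$ is then alive, and it is held.

Let $W_k$ be the total age at $t$ of the jobs of $O$ released at or after $g_k$. A job of age $a$ contributes to $W_k$ only if $a\le2^k$. Summing a geometric series for each job gives
$$\sum_k W_k/2^k\le2m.\tag{2}$$

We classify each level $k$ and give it a starting time $s_k$.

- If no job of level at most $k$ is held just before $g_k$, the level is *clean* and $s_k=g_k$.
- If such a job is held and no job of $O$ is released in $[\sigma(g_k),g_k)$, the level is *clean* and $s_k=\sigma(g_k)$.
- Otherwise the level is *dirty* and $s_k=g_k$.

A level is *occupied* if some job of $N$ waits there at time $t$.

**Lemma 4.**

1. *If $k$ is clean, every job waiting at level $k$ at time $t$ was released at or after $s_k$, and $R(s_k)\le W_k$.*
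2. *If $k$ is dirty, all but at most one of these jobs were released at or after $s_k$, and $R(s_k)\le W_k+\min\{2^k,D(g_k)\}$.*
3. *At most $4m$ levels are both dirty and occupied.*

*Proof.* (1) In both clean cases the server is busy throughout $(s_k,t)$. Any job released before $s_k$ and alive afterwards has level above $k$ and is not served in this interval. In the second case these facts follow from Lemma 3. The jobs of $O$ released from $s_k$ on receive total service $W_k$. Now apply (1).

(2) The only possible exception is the held job. Its service in $[g_k,t]$ is at most $2^k$ and at most its remaining size at $g_k$. Apply (1) again.

(3) Charge a dirty level $k$ to a job $o\in O$ released in $[\sigma(g_k),g_k)$. Suppose five occupied levels $k_1<\dots<k_5$ are charged to $o$, and write $\sigma=\sigma(g_{k_1})$. For $i\in\{3,4,5\}$, take a job waiting at level $k_i$ at time $t$. Since $k_i\ge k_1+2$, it was released before $g_{k_1}$.

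Also $\sigma\le r_o<g_{k_i}\le g_{k_1}$, so a level above $k_i$ is served in $(\sigma,g_{k_1})$. By Lemma 3(2), the job was released at or after $\sigma$. Thus three jobs released in $[\sigma,g_{k_1})$ are alive at $t$, contradicting Lemma 3(3). ∎

### 4.4 Bounds Known in Advance

We now bound $R(s_k)$ by quantities that are determined before the relevant checkpoints are drawn. We begin with $W_k$.

Let $Q_\kappa$ be a work-conserving queue with the same release times and with sizes $\min\{p_j,\kappa\}$. Let $I(\kappa,u)$ be its idle time in $[u,t]$, which is nonincreasing in both arguments. Define
$$\alpha(u)=\inf\{\kappa\ge1: I(\kappa,u)\le\kappa\}.$$
The function $\alpha$ is deterministic and nonincreasing.

**Lemma 5.** *For every outcome of the checkpoints, $\alpha(g_k)\le2^k$ for all $k$, and no job receives more than $2\Lambda\alpha(u)$ service in $[u,t]$.*

*Proof.* We spend all but at most $2^k$ of the interval $[g_k,t]$ on jobs released in it, and none of them receives more than $2^k$. The work-conserving queue $Q_{2^k}$ is busy for at least as long in this interval. Hence $I(2^k,g_k)\le2^k$, which proves the first claim.

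For the second claim, take any $\kappa>\alpha(u)$, and call level $k$ *high* if $\theta_k\ge\kappa$. A job receives less than $\Lambda\kappa$ service at levels that are not high. By (S1), a job at a high level has age at least $\kappa$.

Suppose there is service at a high level in $[u,t]$, and let $v$ be the time when it last ends. Call the first $\min\{p_j,\kappa\}$ units of job $j$ its *initial work*. At $u$, our backlog of initial work is at least that of $Q_\kappa$. Just before $v$ it is at most $\kappa$, by Lemma 2(1). The two systems receive the same initial work in between. So in $[u,v]$ we perform at least
$$(v-u-I(\kappa,u))-\kappa\ge v-u-2\kappa$$
units of initial work. Service at high levels is not initial work, so it totals at most $2\kappa$.

Each job therefore receives at most $(\Lambda+2)\kappa\le2\Lambda\kappa$. Let $\kappa$ decrease to $\alpha(u)$. ∎

Lemma 5 gives the deterministic bound
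$$W_k\le\overline W_k:=\sum_{o\in O:\ \alpha(r_o)\le2^k}2\Lambda\,\alpha(r_o).$$
For $a>0$ and $C\ge1$, splitting the sum at $2^k=Ca$ shows that
$$\sum_{k:\ 2^k\ge a}\min\{1,Ca/2^k\}\le\log_2C+3.\tag{3}$$
Applying this to each $o\in O$ with $a=\alpha(r_o)$ and $C=2\Lambda^2$ yields
$$\sum_k\min\{1,\overline W_k/\theta_k\}\le m(2\log_2\Lambda+4).\tag{4}$$

The debt $D(g_k)$ is harder to handle, since the identity of $g_k$ depends on later draws. We therefore record every candidate for it.

**Definition 4.** An *alarm* is a pair $(k,u)$, where $u<t$ is an event time, such that:

- just before $u$, a job of level at most $k$ is held, the job in service has level above $k$, and $D(u)>0$;
- $\alpha(u)\le2^k$;
- some job $j$, called a *witness*, has $r_j\ge u$, $p_j>\theta_k$, and $\alpha(r_j)\ge\theta_k/(2\Lambda)$.

Let $D_k$ be the largest debt of an alarm of level $k$, or 0 if there is none.

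Whether $(k,u)$ is an alarm, and its debt, depend only on the input and on the checkpoints of jobs released before $u$.

**Lemma 6.** *For every outcome, $\sum_k\min\{1,D_k/\theta_k\}\le6m(3\log_2\Lambda+5)$.*

*Proof.* Consider an alarm $(k,u)$, and suppose no job of $O$ is released in $[\sigma(u),u)$. By Lemma 3, the server spends that whole interval on jobs of $N$ released in it. Their remaining work at $u$ is then $\varphi(u)-\varphi(\sigma(u))\le\varphi(u)$. They include the held job, so $D(u)\le0$, a contradiction.

We may therefore charge the alarm to a job $o\in O$ released in $[\sigma(u),u)$. By Lemma 3(3),
$$\text{at most two jobs released in }[r_o,u)\text{ are alive just before }u.\tag{5}$$

Fix $o$, and give each alarm $(k,u)$ charged to it the weight $\min\{D(u),2^k\}$. Replacing the debt by the weight does not change $\min\{1,D(u)/\theta_k\}$. We delete these alarms in rounds. In round $i$, choose a remaining alarm $(k_i,u_i)$ of largest weight $f_i$, and delete every alarm with $2^k\ge f_i/(4\Lambda^2)$. This includes the chosen one.

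By (3) with $C=4\Lambda^3$, the alarms deleted in one round contribute at most $3\log_2\Lambda+5$ to the sum. It suffices to show that there are at most six rounds.

Suppose there are seven. For $i\le6$ we have
$$2^{k_{i+1}}<f_i/(4\Lambda^2)\le2^{k_i}/(4\Lambda^2).\tag{6}$$
Let $j_i$ be a witness and $h_i$ the held job of the $i$th chosen alarm.

*The alarms occur in order.* By (6), $\alpha(r_{j_i})\ge2^{k_i}/(2\Lambda^2)>2^{k_{i+1}}\ge\alpha(u_{i+1})$. Since $\alpha$ is nonincreasing, $u_i\le r_{j_i}<u_{i+1}$.

*Job $h_{i+1}$ is released at or after $u_i$.* Otherwise it has a smaller index than $j_i$. By Lemma 2(2), just before $u_{i+1}$ the age of $j_i$ is at most
$$T_{j_i,k_{i+1}-1}\le2^{k_{i+1}}<\theta_{k_i}<p_{j_i}.$$
So $j_i$ and $h_{i+1}$ are both alive at levels at most $k_{i+1}$ while a higher level is served. This contradicts Lemma 2(1).

*Each debt leaves a job behind.* Let $i\in\{2,4,6\}$, and consider $h_i$ together with the jobs of $N$ released in $[u_i,u_{i+1})$. The latter have total size $(u_{i+1}-u_i)+\varphi(u_{i+1})-\varphi(u_i)$. So at $u_{i+1}$ the whole group has remaining work at least $D(u_i)+\varphi(u_{i+1})\ge f_i$.

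All jobs in the group were released in $[u_{i-1},u_{i+1})$, and $r_o<u_1$. By (5), at most two of them are still alive. By (6), one of them has remaining size at least
$$f_i/2>2\Lambda^2\,2^{k_{i+1}}\ge2\Lambda\,\alpha(u_{i+1}).$$
By Lemma 5, this job is alive at $t$.

We have found three jobs alive at $t$, released in $[u_1,u_3)$, $[u_3,u_5)$, and $[u_5,u_7)$ respectively. This contradicts (5) for $u_7$. ∎

### 4.5 Counting the Waiting Jobs

Fix $k\ge1$. For $j\in N$ and $z\in[0,1]$, define
$$\xi_j(z)=\begin{cases}0&\text{if }x_{j,k}\le0,\\ +1&\text{if }0<x_{j,k}\le z\theta_k\text{ and }\mathcal E_j\text{ does not occur},\\ -1&\text{otherwise,}\end{cases}$$
$$Z(i,z)=\max_{i'\ge i}\ \sum_{j\in N:\ j\ge i'}\xi_j(z).$$
The maximum includes the empty sum. Thus $Z(i,z)$ is nonnegative, nonincreasing in $i$, and nondecreasing in $z$, and $Z(i,0)=0$.

Let $D_{k,i}$ be the largest debt of an alarm $(k,u)$ with $u\le r_i$, or 0 if there is none. Set
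$$z_i=\min\{1,(\overline W_k+D_{k,i})/\theta_k\},\qquad Z_k=\max_iZ(i,z_i).$$
The value $z_i$ depends only on the random variables of jobs $1,\dots,i-1$.

**Lemma 7.** $\sum_{k\ge1}\mathbb E[Z_k]\le m(40\log_2\Lambda+68)$.

*Proof.* Fix $k$, $i$, and $z\in(0,1]$, and let $\rho=(4-z)/z$. By (S2), $\mathbb E[\rho^{\xi_j(z)}]\le1$, since $(z/4)\rho+(1-z/4)/\rho=1$. The partial products of the independent variables $\rho^{\xi_j(z)}$, taken in decreasing order of $j$, form a nonnegative supermartingale starting at 1. By the maximal inequality, $\Pr[Z(i,z)\ge a]\le\rho^{-a}$ for each integer $a\ge1$. Hence
$$\mathbb E[Z(i,z)]\le1/(\rho-1)\le z/2.$$

For $d\ge0$, let $i_d$ be the first index with $z_i>2^{-d-1}$, if one exists. By monotonicity,
$$Z_k\le\sum_{d:\ i_d\text{ exists}}Z(i_d,2^{-d}).$$
The event $i_d=i$ is independent of $Z(i,2^{-d})$. Writing $z^*=\max_iz_i$, we obtain
$$\mathbb E[Z_k]\le\sum_{d\ge0}2^{-d-1}\Pr[z^*>2^{-d-1}]\le2\,\mathbb E[z^*].$$
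Finally, $z^*\le\min\{1,\overline W_k/\theta_k\}+\min\{1,D_k/\theta_k\}$. Sum over $k$, using (4) and Lemma 6. ∎

*Proof of Theorem 1.* Let $n_k$ be the number of jobs of $N$ that wait at level $k$ at time $t$ and were released at or after $s_k$. By Lemma 4, the number of waiting jobs satisfies $w\le m+4m+\sum_kn_k$. A job waiting at level 0 has remaining size at least 1, so $n_0\le R(s_0)/\theta_0$.

Now let $k\ge1$ with $n_k\ge1$, and let $i$ be the smallest index among these $n_k$ jobs. They all belong to
$$S=\{j\in N: j\ge i,\ x_{j,k}>0\}.$$
By Lemma 2(2), each $j\in S$ has remaining size at least $x_{j,k}$ at time $t$. Hence $\sum_{j\in S}x_{j,k}\le R(s_k)$.

We claim that $R(s_k)\le\overline W_k+D_{k,i}$. By Lemma 4, only the case where $k$ is dirty and $D(g_k)>0$ needs an argument. In that case $r_i\ge g_k$. Job $i$ is alive with age at least $\theta_k$, so $p_i>\theta_k$, and Lemma 5 gives $\alpha(r_i)\ge\theta_k/(2\Lambda)$. Also $\alpha(g_k)\le2^k$. Thus $(k,g_k)$ is an alarm with witness $i$, and the claim follows.

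Consequently, either $z_i=1$ or every $j\in S$ has $x_{j,k}\le z_i\theta_k$. A job of $S$ with $\xi_j(z_i)=-1$ is therefore of one of two kinds.

- It has $x_{j,k}>\theta_k$. There are at most $R(s_k)/\theta_k$ such jobs.
- It has $0<x_{j,k}\le\theta_k$ and $\mathcal E_j$ occurs. Let $Y_k$ count all jobs with this property.

Since $|S|$ equals $\sum_{j\in S}\xi_j(z_i)$ plus twice the number of negative terms,
$$n_k\le Z_k+2R(s_k)/\theta_k+2Y_k.$$

By (2) and Lemma 4, the sum of $R(s_k)/\theta_k$ over occupied levels is at most $\Lambda(2m+4m)$. By (S1), $0<x_{j,k}\le\theta_k$ implies $T_{j,k-1}<p_j\le T_{j,k}$, which holds for only one $k$. So $\sum_k\mathbb E[Y_k]\le\eta$. With Lemma 7 and $\Lambda\ge32$, we get
$$\mathbb E[w]\le m(12\Lambda+40\log_2\Lambda+73)+2\eta\le21\Lambda m+2\eta.$$
Lemma 2(3) and $m\ge1$ complete the proof. ∎

### 4.6 RarePredict in the Two Cost Models

Combining Lemma 1 with Theorem 1 and integrating over time gives the main guarantee.

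**Theorem 2.** *RarePredict buys each prediction independently with probability $\varepsilon$, and satisfies $\mathbb E[F]\le O(\mu+\log(1/\varepsilon))\cdot\mathrm{OPT}$.*

**Corollary 3.** *The ratio $O(\min\{\mu+\log(n/B),\log n\})$ is achievable in the budget model. The ratio $O(\min\{\mu+\log(c+2),\log n\})$ is achievable in the external cost model.*

*Proof.* The ratio $O(\log n)$ needs no predictions, by [3] or by Section 6. This also settles the budget model when $B<\sqrt n$.

For $B\ge\sqrt n$, take $\varepsilon=B/(3n)$, and substitute 1 for any prediction that would exceed the budget. By the Chernoff bound, a substitution occurs with probability at most $(e/3)^B=O(1/n)$. A work-conserving schedule is nonempty only when the optimal schedule is, so it always has $F\le n\cdot\mathrm{OPT}$. Substitutions therefore add $O(1)$ to the ratio of Theorem 2.

In the external cost model, take $\varepsilon=1/(c+2)$. The expected payment is at most $n\le\mathrm{OPT}$. ∎

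## 5 Baselines and Lower Bounds

RarePredict chooses which jobs to predict without looking at the queue. The next theorem shows that an adaptive choice cannot improve the order of the ratio. It is proved in Appendix A.

**Theorem 4.** *Every randomized policy has competitive ratio $\Omega(\min\{\mu+\log(n/B),\log n\})$ in the budget model, even if it meets the budget only in expectation. Every randomized policy has ratio $\Omega(\min\{\mu+\log(c+2),\log n\})$ in the external cost model.*

Randomization is essential, as we prove in Appendix B.

**Theorem 5.** *Every deterministic policy that buys at most $n/4$ predictions has competitive ratio $\Omega(n^{1/3})$, even if the predictions are exact.*

### 5.1 Baselines Comparison

| Policy | Predictions bought | Competitive ratio |
|---|---|---|
| RMLF [3, 12] | $0$ | $\Theta(\log n)$ |
| Gupta et al. [10] | $n$ | $\Theta(\mu)$ |
| Any deterministic policy | at most $n/4$ | $\Omega(n^{1/3})$ |
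| RarePredict | $\varepsilon n$ in expectation | $O(\mu+\log(1/\varepsilon))$ |

For constant $\mu$, a constant ratio is possible exactly when $B=\Omega(n)$. Predictions improve the order of the ratio exactly when $B=n^{1-o(1)}$ or, in the external cost model, when $c\le n^{o(1)}$. Less accurate predictors can be consulted less often: an $e^{-\mu}$ fraction of the jobs already gives the ratio $O(\mu)$ obtained by predicting all of them.

## 6 What if the predictions are not really accurate?

Some predictions may fall outside $[p_j,\mu p_j]$. RarePredict needs no modification in that case.

**Theorem 6.** *If $\nu$ of the $n$ predictions are inaccurate, by arbitrary amounts, then RarePredict satisfies*
$$\mathbb E[F]\le O\big(\mu+\log(1/\varepsilon)+\min\{\varepsilon\nu,\ \mu\log n\}\big)\cdot\mathrm{OPT}.$$

*Proof.* We apply Theorem 1 in two ways. The proof of Lemma 1 used accuracy only in the case $U_j>\lambda$. So we may keep the same $\Lambda$ and take $\mathcal E_j=\{U_j>\lambda\}$ for each inaccurately predicted job. Then $\eta=\varepsilon\nu$, which gives the first bound.

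For the second bound, take $\mathcal E_j=\{U_j>\lambda+\lambda_j\}$ for every job, so that $\eta\le\sum_j(j+1)^{-2}<1$. Let $\Delta=\max\{2\lambda,16\mu\lambda_n\}$ and $\Lambda=8\Delta$. Since $\Lambda\ge32\mu$, (S1) holds.

Whatever the value of $\hat p_j$, the checkpoint $T_{j,k-1}$ is nonincreasing in $U_j$, and on $[0,\lambda+\lambda_j]$ it falls at rate at least $2^{k-1}/\Delta$. Define $u_0$ as in Lemma 1. Outside $\mathcal E_j$, the event $0<x_{j,k}\le z\theta_k$ forces $U_j-u_0\le2\Delta z/\Lambda=z/4$. Memorylessness gives (S2). ∎

For constant $\mu$ and $\varepsilon\ge1/n$, one policy thus has the optimal order both with accurate predictions and with arbitrary ones. Taking $\mu=1$ and $\varepsilon=1/2$, and substituting 1 for every prediction, gives an $O(\log n)$-competitive policy that buys nothing.

## 7 Variants of RarePredict

- Predictions might be available for a random subset of jobs that the scheduler does not choose, as in [6]. Suppose each is available independently with a known probability $\varepsilon$. We draw $U_j$ conditioned on $U_j>\lambda$ when it is available, and on $U_j\le\lambda$ otherwise. Theorems 2 and 6 then hold unchanged.
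- The policies of [9, 10] do not need to know $\mu$, whereas ours does. We do not know whether the same trade-off is achievable when $\mu$ is unknown.
- Predictions might consume server time, as in the second cost model of [17]. Our analysis does not cover this, because the policy would have more total work than the benchmark. In the related model of optional tests, no deterministic policy has a constant ratio [13].

## 8 Conclusion

We have determined, up to constant factors, how the best competitive ratio for total response time depends on the number, price, and accuracy of job size predictions. Inaccuracy contributes linearly, scarcity contributes logarithmically, and the two contributions add. RarePredict attains this trade-off by using random time limits for most jobs and buying a prediction only when a job's draw falls in the truncated tail.

## References

[1] Y. Azar, S. Leonardi, and N. Touitou. Flow time scheduling with uncertain processing time. STOC, 2021.

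[2] Y. Azar, S. Leonardi, and N. Touitou. Distortion-oblivious algorithms for minimizing flow time. SODA, 2022.

[3] L. Becchetti and S. Leonardi. Nonclairvoyant scheduling to minimize the total flow time on single and parallel machines. *J. ACM*, 2004.

[4] L. Becchetti, S. Leonardi, A. Marchetti-Spaccamela, and K. Pruhs. Semi-clairvoyant scheduling. *Theoretical Computer Science*, 2004.

[5] Z. Benomar and V. Perchet. Advice querying under budget constraint for online algorithms. NeurIPS, 2023.

[6] Z. Benomar and V. Perchet. Non-clairvoyant scheduling with partial predictions. ICML, 2024.

[7] M. Drygala, S. G. Nagarajan, and O. Svensson. Online algorithms with costly predictions. AISTATS, 2023.

[8] A. Gupta, H. Kaplan, A. Lindermayr, J. Schlöter, and S. Yingchareonthawornchai. A little clairvoyance is all you need. FOCS, 2025.

[9] A. Gupta, H. Kaplan, A. Lindermayr, J. Schlöter, and S. Yingchareonthawornchai. Better late than never: Online flow time scheduling with online estimates. arXiv:2609.07402, 2026.

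[10] A. Gupta, A. Kumar, D. Panigrahi, and Z. Wang. An optimal online algorithm for robust flow time scheduling. SODA, 2026.

[11] S. Im, R. Kumar, A. Petety, and M. Purohit. Parsimonious learning-augmented caching. ICML, 2022.

[12] B. Kalyanasundaram and K. Pruhs. Minimizing flow time nonclairvoyantly. *J. ACM*, 2003.

[13] A. Lindermayr, G. Schäfer, J. Schlöter, and L. Stougie. Online flow time minimization with gradually revealed jobs. arXiv:2602.12716, 2026.

[14] M. Mitzenmacher and R. Shahout. Queueing, predictions, and LLMs: Challenges and open problems. arXiv:2503.07545, 2025.

[15] R. Motwani, S. Phillips, and E. Torng. Nonclairvoyant scheduling. *Theoretical Computer Science*, 1994.

[16] M. Purohit, Z. Svitkina, and R. Kumar. Improving online algorithms via ML predictions. NeurIPS, 2018.

[17] R. Shahout and M. Mitzenmacher. SkipPredict: When to invest in predictions for scheduling. arXiv:2402.03564, 2024.

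## A Proof of Theorem 4

We repeat a small hard instance in the style of [15] so many times that most copies receive no prediction. The dependence on $\mu$ is known [2, 9], and we include it for completeness.

Let $L$ be an integer. We may assume that $L$ exceeds a suitable absolute constant, since otherwise a bound of $\Omega(L)$ is trivial. Put
$$b=16^L,\qquad\beta=8^L=b^{3/4},\qquad\tau=2b-4\beta.$$

A *block* starts by releasing a batch of $b$ jobs with sizes $\min\{G_j,8L\}$. The $G_j$ are independent and geometric, with $\Pr[G_j>i]=2^{-i}$ for integers $i\ge0$, so they have mean 2 and variance 2. The block then releases $b^2$ unit jobs, at times $\tau,\tau+1,\dots$ after its start.

The input consists of $M=\lfloor n/(b+b^2)\rfloor$ independent, widely separated blocks. Fewer than $2b^2$ isolated unit jobs bring the total to $n$.

**The optimal cost.** By Chebyshev's inequality, with probability $1-O(b^{-1/2})$ a batch has total size at most $2b+\beta$ and contains at least $\beta/2$ jobs larger than $L$. In that case, postpone $\lceil5\beta/L\rceil$ of these jobs until after the unit jobs. The rest of the batch finishes by time $\tau$, and the block costs $O(\beta b^2/L)$. Otherwise, postpone the whole batch, at cost $O(b^3)$. Since $b^{1/2}\le\beta/L$, for $M\ge1$ we get
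$$\mathbb E[\mathrm{OPT}]=O(M\beta b^2/L).$$

**The policy's cost.** Fix a block. First consider a policy that receives no predictions for its batch, running on the untruncated sizes $G_j$. Each time a batch job reaches a positive integer age, a fresh fair coin decides whether it completes. At most $\tau$ coins are tossed by time $\tau$. So with probability $1-O(b^{-1/2})$, at most $\tau/2+\beta=b-\beta$ batch jobs have completed.

Given the history, each unfinished batch job independently survives its next coin with probability $1/2$, and in that case its remaining size exceeds 1. Hence, with probability $1-O(b^{-1/2})$, at least $\beta/4$ batch jobs have remaining size above 1 at time $\tau$.

In this event, by time $\tau+s$ with $s<b^2$, at most $\lfloor s\rfloor$ jobs among these and the unit jobs can have completed. Meanwhile $\lfloor s\rfloor+1$ unit jobs have arrived. The jobs of the block therefore have total response time at least $\beta b^2/4$.

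Truncation changes some size with probability at most $b\,2^{-8L}=1/b$. An arbitrary policy behaves like one without predictions for the batch until it first buys one. If it does so with probability $q$, the expected response time of the block is at least
$$(3/4-q)\,\beta b^2/4.\tag{7}$$

**Choice of parameters.** We make three choices of $L$ and of the predictions.

- *Budget.* Use exact predictions and the largest $L$ with $b+b^2\le n/(4B)$. Then $M\ge2B$, so the average of $q$ over the blocks is at most $1/2$.
- *Price.* Use exact predictions and the largest $L$ with $b+b^2\le n$ and $\beta b^2\le c$. A block's expected payment is at least $cq$, which makes up for the term involving $q$ in (7).
- *Inaccuracy.* Use the largest $L$ with $b+b^2\le n$ and $8L\le\mu$. Predict $8L$ for every batch job and 1 for every unit job. These predictions are accurate and reveal nothing, so (7) holds with $q=0$.

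In each case the policy's expected cost is $\Omega(M\beta b^2)$, so on some fixed input its ratio is $\Omega(L)$. The three choices give $\Omega(\log(n/B))$, $\Omega(\min\{\log(c+2),\log n\})$, and $\Omega(\min\{\mu,\log n\})$. The last bound holds in both models. Taking the larger of the two bounds that apply in each model proves the theorem. ∎

## B Proof of Theorem 5

Let $n$ be large and $k=\lfloor n^{1/3}\rfloor$. Since the policy is deterministic, we can construct a fixed input by simulating it.

Round $i$ uses the time unit $s=2^i$ and begins by releasing $k$ jobs. When the policy buys the prediction of one of them, we fix that job's size as its current age plus $s$. The round stops as soon as one of the following happens:

1. more than $2k/3$ of its predictions have been bought;
2. an unpredicted job of the round reaches age $ks$;
3. time $k^3s$ has passed.

We then fix the size of each unpredicted job of the round as its age plus $s$. All sizes in the round are at most $(k+1)s$, so its jobs alone can be scheduled at cost $O(k^3s)=O(ns)$.

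In case 1, we leave enough time for that schedule to finish and start the next round. This happens at most $3n/(8k)$ times. So some round stops in case 2 or 3, with at most $3n/8+k\le n/2$ jobs released in total. From that moment we release the remaining jobs, each of size $s$, one every $s$ time units.

When the last round stops, the policy has at least $k/3$ jobs of remaining size $s$. As in Appendix A, it has at least $k/3$ alive jobs throughout the stream. Its cost is therefore at least $kns/6$.

An offline schedule can finish all but one job of the last round before the stream begins. In case 2, it gives the $ks$ units spent on that job to the others, each of which needs at most $s$ more. In case 3, it has time to finish all of them. It postpones the leftover job, if any, until after the stream. Its cost for the last round and the stream is $O(ns)$. The earlier rounds cost $O(ns)$ in total, because the time units grow geometrically. The ratio is $\Omega(k)=\Omega(n^{1/3})$. ∎
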